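\documentclass[10pt,a4paper,fleqn]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=2cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}

\begin{document}

\title{An exactly solvable neuron with inhibitory autapse\\ carrying any number of impulses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Explicit formulas for a spiking neuron with delayed feedback usually rest on the assumption that the feedback line holds at most one impulse. Here every spike enters the line and resets the neuron after a delay $\Delta$. Suppose that the neuron has threshold 2, that its input is Poisson, and that $\Delta$ does not exceed the time $T_2$ within which two input impulses trigger it ($T_2=\infty$ for the perfect integrator). We find the stationary distribution of all impulses in the line in closed form. Consecutive interspike intervals (ISIs) of total length below $\Delta$ have the joint probability density function (PDF)
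$w(t_1)\cdots w(t_m)\,Z(\Delta-t_1-\dots-t_m)/Z(\Delta)$
with elementary functions $w$ and $Z$. This gives the whole ISI PDF and the firing rate. Conversely, among threshold neurons with threshold at least 2 and Erlang input, such a product form occurs in this case only. We also solve a ring of any number of identical Poisson-driven perfect integrators with threshold 2 and arbitrary delays: its stationary state is a trace of a product of $2\times2$ matrices. For higher thresholds, or Erlang input of higher order, we prove that no finite matrices describe the line of a single neuron in this way.
\end{abstract}

\section{Introduction}

Fast-spiking interneurons of the cortex inhibit themselves through autapses \cite{Bacci2003}, and these contacts supply a large part of the inhibition they receive \cite{Deleuze2019}. Self-inhibition can also pass through other cells, which makes the loop longer. In either case a spike acts on the neuron that fired it only after a delay. If the neuron fires again in the meantime, several impulses travel round the loop together, and their positions are part of the state of the system. A loop of this kind can store firing patterns \cite{Foss1996}. It is also the simplest recurrent network, and one would like to know exactly what it does to a random stream of input impulses.

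This question has been studied without the diffusion approximation in a series of papers. The probability density function (PDF) of output interspike intervals (ISIs) was found by Vidybida and Kravchuk \cite{VK2013} for the binding neuron with threshold 2 and Poisson input. Vidybida and Shchur \cite{VS2018} treated a whole class of neuronal models and observed that an initial segment of the PDF is common to all of them. Shchur and Vidybida \cite{SV2021} passed to renewal input, with the Erlang-2 stream as the worked example. The output ISIs were shown not to form a Markov chain of any order \cite{KV2013}. All these works assume that a busy feedback line rejects new spikes. The state of the line is then a single number. Without this assumption it is a set of points of unbounded size, and the equations for the firing rate, the pair correlations and the higher correlations form an infinite hierarchy.

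Few nonlinear stochastic systems with delay have been solved. For a single two-state element the hierarchy closes \cite{TP2001}. Other solutions use time reversibility or a symmetry of the delayed couplings \cite{KMR2010,HLH1991}. The product form of Gelenbe's neural networks \cite{Gelenbe1989} concerns transmission without delay.

In this paper we remove the one-impulse assumption and show that the basic model of \cite{VK2013,VS2018} is still solvable. That model has threshold 2, Poisson input, and a delay $\Delta$ not exceeding the summation time $T_2$. We find the joint distribution of all impulses in the line, the ISI PDF and the firing rate, see Theorem \ref{th:main} in Sect. \ref{sec:main}. The solution shows that the one-impulse assumption matters. At high input intensity $\lambda$, the one-impulse line lowers the firing rate $\lambda/2$ by a bounded amount. The unrestricted line lowers it asymptotically to $\lambda/\sqrt6$.

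We then determine how far this solvability extends. Among neurons with threshold $n\ge2$ and Erlang input, each of the three conditions above is necessary for the product form that we find, see Theorem \ref{th:converse} in Sect. \ref{sec:converse}. The solution does extend to inhibitory rings of identical perfect integrators with threshold 2, see Theorem \ref{th:ring} in Sect. \ref{sec:ring}. There we use the matrix product method of Derrida, Evans, Hakim and Pasquier \cite{DEHP1993}, with continuous products as in \cite{VC2010}. Matrix products have served as a numerical approximation for delay lines in quantum optics, see e.g. \cite{Guimond2017}. Here $2\times2$ matrices are exact. Theorem \ref{th:nogo} shows that no finite matrices are exact if the threshold exceeds 2 or the Erlang input is not Poisson.

The approach to the stationary regime is proved in Appendix \ref{app:conv}, and Theorem \ref{th:nogo} in Appendix \ref{app:nogo}.

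\section{Methods}\label{sec:methods}

The neuron is stimulated with a renewal stream of excitatory impulses whose intervals have the Erlang-$k$ PDF
\begin{equation*}
p^{in}(t)=\frac{\lambda^k t^{k-1}}{(k-1)!}\,e^{-\lambda t},\qquad \lambda>0,\quad k\ge1 .
\end{equation*}
For $k=1$ this is a Poisson stream. We also allow an independent Poisson stream of external inhibitory impulses with intensity $\gamma\ge0$. In \cite{VK2013,VS2018,SV2021}, $\gamma=0$.

As in \cite{VS2018,SV2021}, the neuron is specified by a list of conditions.
\begin{itemize}
\item[(C1)] It is deterministic and time-invariant, and it fires only on arrival of an excitatory impulse.
\item[(C2)] A firing, or any inhibitory impulse, puts it at once into the resting state. It stays there until the next excitatory impulse.
\item[(C3)] It has threshold $n\ge2$. This means that fewer than $n$ excitatory impulses cannot trigger it from rest, and that there is $T_n\in\,]0;\infty]$ with the following property. If $n$ excitatory impulses arrive within less than $T_n$ time units, with no inhibitory impulse between them, then at least one of them triggers the neuron. For $n=2$ we also require that, starting from rest, a second impulse arriving more than $T_2$ after the first does not trigger it.
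\end{itemize}
These conditions hold for the perfect integrator, where $T_n=\infty$, and for the binding neuron with memory time $\tau$, where $T_n=\tau$. They hold for the leaky integrate-and-fire neuron as well. If it has relaxation time $\tau$, impulse height $h$ and firing threshold $V_0\in\,]h;2h[$, then $n=2$ and $T_2=\tau\ln\bigl(h/(V_0-h)\bigr)$.

Let $p^0(t)$ be the ISI PDF without feedback, $W^0$ its mean, and $P^0(t)=1-\int_0^tp^0$. By (C3), $W^0$ is finite.

Every output spike enters the feedback line and reaches the neuron $\Delta>0$ time units later as an inhibitory impulse. The time that an impulse still has to travel is its time-to-live. Just after a firing, the line holds the new impulse and $j\ge0$ older ones. We describe its state by
\begin{equation*}
\bs=(s_1,\dots,s_j),\qquad 0<s_1<\dots<s_j<s_{j+1}=\Delta ,
\end{equation*}
where $s_1,\dots,s_j$ are the times-to-live of the older impulses. For $j=0$ we write $\bs=\varnothing$. A density on such states is a family of densities, one for each $j\ge1$, together with a mass at $\varnothing$. The symbol $\int d\bs$ includes the sum over $j\ge0$.

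At a firing the neuron is at rest and the input starts anew. Hence the successive states $\bs$ form a Markov chain, which extends the time-to-live chain of \cite{VK2013,SV2021}. For every $\Delta$ it has a unique stationary distribution and converges to it, see Appendix \ref{app:conv}. In the stationary regime, $p(t_1,\dots,t_m)$ denotes the joint PDF of $m$ consecutive ISIs and $W$ the mean ISI.

We say that the ISIs have \emph{product form} if there are continuous functions $w\ge0$ and $G>0$ on $[0;\Delta]$ such that, for all $m\ge1$,
\begin{equation}\label{pf}
p(t_1,\dots,t_m)=w(t_1)\cdots w(t_m)\,G(\Delta-t_1-\dots-t_m)
\end{equation}
almost everywhere in the domain $t_1+\dots+t_m<\Delta$. In that domain the ISIs then interact only through their sum. Below, $*$ denotes convolution on the positive half-axis and a hat denotes the Laplace transform.

\section{Results}

\subsection{General equation for the line in the stationary regime}\label{sec:general}

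Let an ISI start at time $0$, and let $\vartheta_1<\vartheta_2<\dots$ be the arrival times of the excitatory impulses. Denote by $p(t|\bx)$ the ISI PDF at $t$ when the impulses from the line that arrive before $t$ do so at the moments $\bx=(x_1<\dots<x_i)$. Later impulses do not affect it. Explicitly,
\begin{equation}\label{ptx}
p(t|\bx)=\sum_{l\ge n}(p^{in})^{*l}(t)\;\Pr\{\text{impulse $l$ is the first to trigger}\mid\vartheta_l=t\}\le\lambda ,
\end{equation}
and $p(t|\varnothing)=p^0(t)$.

Take continuous functions $w,F$ on $[0;\Delta]$ and consider the density
\begin{equation}\label{f}
f(\bs)=F(s_1)\,w(s_2-s_1)\cdots w(s_{j+1}-s_j),\qquad f(\varnothing)=F(\Delta),
\end{equation}
which need not be normalized. Let us see how one step of the chain changes it.

An ISI longer than $\Delta$ leads to the state $\varnothing$. During an ISI of length $t<\Delta$, the impulses with times-to-live below $t$ leave the line, and the other times-to-live decrease by $t$. The new state $\bs'$ therefore has $j'\ge1$ older impulses, and $t=\Delta-s'_{j'}$. Put $u=s'_1$. The previous state consisted of some $\bx$ in $]0;t[$ followed by $s'_1+t,\dots,s'_{j'-1}+t$. Integration over $\bx$ gives the new density at $\bs'$:
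\begin{equation*}
\Bigl(p^0(t)F(t+u)+\int_0^t dy\,R(t,y)\,w(y+u)\Bigr)\,w(s'_2-s'_1)\cdots w(s'_{j'}-s'_{j'-1}).
\end{equation*}
The first term comes from $\bx=\varnothing$. In the second term the last impulse to leave the line arrives at $x_i=t-y$, and
\begin{equation}\label{R}
R(t,y)=\sum_{i\ge1}\ \int\limits_{0<x_1<\dots<x_i=t-y}dx_1\cdots dx_{i-1}\;F(x_1)\,w(x_2-x_1)\cdots w(x_i-x_{i-1})\,p(t|\bx).
\end{equation}
Thus $f$ is reproduced at every $\bs'\ne\varnothing$ if
\begin{equation}\label{key}
w(t)F(u)=p^0(t)F(t+u)+\int_0^t dy\,R(t,y)\,w(y+u),\qquad t,u>0,\quad t+u\le\Delta .
\end{equation}
It is then reproduced at $\varnothing$ too, because the chain conserves total mass. So the single equation (\ref{key}) ensures stationarity for all numbers of impulses.

If the input is Poisson, every inhibitory impulse restarts the whole process, and
$p(t|\bx)=P^0(x_1)P^0(x_2-x_1)\cdots P^0(x_i-x_{i-1})\,p^0(t-x_i)$. Then
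\begin{equation}\label{r}
R(t,y)=r(t-y)\,p^0(y),\qquad r=FP^0+r*(wP^0),
\end{equation}
where $r$ is the unique bounded solution of this Volterra equation.

\subsection{Closed-form solution for neurons with threshold 2 and Poisson input}\label{sec:main}

Equation (\ref{key}) has two variables, while the unknown functions have one. It nevertheless has a solution. Put
\begin{equation}\label{par}
\mu=\lambda+\frac\gamma2,\qquad \kappa=\sqrt{\mu^2-\frac{\lambda^2}2},\qquad \omega=\sqrt{\mu^2+\frac{\lambda^2}2},
\end{equation}
\begin{equation}\label{wFZ}
w(t)=\frac{\lambda^2}{\kappa}\sinh\kappa t,\qquad
F(t)=\cosh\kappa t+\frac\mu\kappa\sinh\kappa t,\qquad
Z(t)=\cosh\omega t+\frac\mu\omega\sinh\omega t .
\end{equation}

\begin{theorem}\label{th:main}
Let the neuron satisfy {\rm(C1)--(C3)} with $n=2$, let the input be Poisson, and let $\Delta\le T_2$. Then the stationary distribution of the line is $f(\bs)/Z(\Delta)$, with $f$ given by {\rm(\ref{f})} and {\rm(\ref{wFZ})}. The ISIs have the product form
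\begin{equation}\label{joint}
p(t_1,\dots,t_m)=w(t_1)\cdots w(t_m)\,\frac{Z(\Delta-t_1-\dots-t_m)}{Z(\Delta)},\qquad t_1+\dots+t_m<\Delta .
\end{equation}
The PDF of a single ISI and its mean are
\begin{equation}\label{pt}
p(t)=\frac1{Z(\Delta)}\begin{cases}w(t)\,Z(\Delta-t),&t<\Delta,\\ F(\Delta)\,p^0(t-\Delta),&t>\Delta,\end{cases}
\qquad\quad
W=\frac{2}{\lambda^2}\,\frac{Z'(\Delta)}{Z(\Delta)}+\frac{F(\Delta)}{Z(\Delta)}\Bigl(W^0-\frac{2\mu}{\lambda^2}\Bigr).
\end{equation}
\end{theorem}

The proof rests on two identities. Let $Q(z)=z^2+2\mu z+\lambda^2$, define $p_\mu$ by $\hat p_\mu=\lambda^2/Q$, and put $P_\mu(t)=1-\int_0^tp_\mu$. In Sect. \ref{sec:converse} we shall need the identities for every real $\mu$, with $\kappa^2=\mu^2-\lambda^2/2$. The functions $w$ and $F$ are entire in $\kappa^2$, so they remain well defined.

\begin{lemma}\label{lem}
For every real $\mu$ and all $t,u\ge0$,
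\begin{align}
w(t)F(u)&=p_\mu(t)F(t+u)+\int_0^tdy\,F(t-y)\,p_\mu(y)\,w(y+u),\label{id1}\\
F(t)&=P_\mu(t)F(t)+\int_0^tdy\,F(t-y)\,P_\mu(y)\,w(y).\label{id2}
\end{align}
\end{lemma}

\begin{proof}
By continuity in $\mu$ we may assume $\kappa\ne0$. We have
\begin{equation*}
F(u)=\sum_\pm\frac{\pm(\mu\pm\kappa)}{2\kappa}e^{\pm\kappa u},\qquad
w(u)=\sum_\pm\frac{\pm\lambda^2}{2\kappa}e^{\pm\kappa u},\qquad
\hat F=\frac{z+\mu}{z^2-\kappa^2},\qquad \hat w=\frac{\lambda^2}{z^2-\kappa^2}.
\end{equation*}
Since $\lambda^2=2(\mu-\kappa)(\mu+\kappa)$, we have $Q(z\mp\kappa)=z^2-\kappa^2+2(\mu\mp\kappa)(z+\mu)$, and so
\begin{equation*}
\mu\pm\kappa+\lambda^2\hat F(z)=(\mu\pm\kappa)\,\frac{Q(z\mp\kappa)}{z^2-\kappa^2}.
\end{equation*}
For a function $\psi$ of at most exponential growth, the Laplace transform in $t$ of
$\psi(t)F(t+u)+\int_0^tdy\,F(t-y)\psi(y)w(y+u)$ is therefore
\begin{equation*}
\frac1{z^2-\kappa^2}\sum_\pm\frac{\pm(\mu\pm\kappa)}{2\kappa}\,e^{\pm\kappa u}\,(Q\hat\psi)(z\mp\kappa).
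\end{equation*}
For $\psi=p_\mu$ we have $Q\hat\psi=\lambda^2$, and this expression equals $\hat w(z)F(u)$. For $\psi=P_\mu$ we have $Q\hat\psi=z+2\mu$, and at $u=0$ the sum equals $z+\mu$, which gives $\hat F(z)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Up to time $T_2$ the neuron without feedback acts as the perfect integrator with threshold 2. The ISI PDF $q$ of the latter satisfies
$\hat q=\frac{\lambda}{z+\lambda}\cdot\frac{\lambda+\gamma\hat q}{z+\lambda+\gamma}$, so $q=p_\mu$. Hence $p^0=p_\mu$ on $]0;T_2[$, and in particular on $]0;\Delta[$.

By (\ref{id2}), the solution of (\ref{r}) is $r=F$. Then (\ref{key}) is the identity (\ref{id1}), and $f\ge0$ is stationary. Its total mass is the value at $\Delta$ of $\sum_{j\ge0}F*w^{*j}$. This sum has the transform $\hat F/(1-\hat w)=(z+\mu)/(z^2-\omega^2)$, so it equals $Z$.

The differences $s_{l+1}-s_l$ are the most recent ISIs. Fix the last $m$ of them and integrate $f$ over the remaining, older impulses. The same sum appears, now evaluated at $\Delta-t_1-\dots-t_m$. This gives (\ref{joint}).

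An ISI exceeds $\Delta$ exactly when it leads to the state $\varnothing$, which has probability $F(\Delta)/Z(\Delta)$. At time $\Delta$ of such an ISI the neuron is reset and the line becomes empty. The rest of the ISI therefore has PDF $p^0$, which completes the formula for $p(t)$. Finally,
\begin{equation*}
Z(\Delta)\,W=\int_0^\Delta dt\,t\,w(t)Z(\Delta-t)+\Delta F(\Delta)+F(\Delta)W^0 .
\end{equation*}
As a function of $\Delta$, the sum of the first two terms has the transform
\begin{equation*}
-\hat w'\hat Z-\hat F'=-(1-\hat w)\hat Z'=\frac2{\lambda^2}\Bigl(\frac{\mu z+\omega^2}{z^2-\omega^2}-\mu\hat F\Bigr),
\end{equation*}
where the primes denote derivatives in $z$. So this sum equals $2\bigl(Z'(\Delta)-\mu F(\Delta)\bigr)/\lambda^2$.
\end{proof}

The distribution of the line and the joint PDF (\ref{joint}) are the same for all models covered by the theorem. For the perfect integrator they hold at every delay. At $t=\Delta$ the ISI PDF drops from $w(\Delta)/Z(\Delta)$ to zero.

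Now put $\gamma=0$, so that $\kappa=\lambda/\sqrt2$ and $\omega=\lambda\sqrt{3/2}$, and let $\lambda\to\infty$ with the neuron and $\Delta\le T_2$ fixed. By (\ref{joint}), any fixed number of consecutive rescaled ISIs $x=\lambda t$ become independent, with the common PDF
\begin{equation}\label{limit}
\sqrt2\,e^{-x\sqrt{3/2}}\sinh\frac{x}{\sqrt2}.
\end{equation}
This PDF has mean $\sqrt6$ and coefficient of variation $\sqrt{2/3}$. Without feedback the limiting values are $2$ and $\sqrt{1/2}$. By (C3), $\lambda W^0$ stays bounded, so (\ref{pt}) gives the firing rate $1/W\sim\lambda/\sqrt6$. For the binding neuron with the one-impulse line the rate is $\lambda/2-1/(4\Delta)+o(1)$ \cite[Eq. (25)]{VK2013}.

\subsection{Necessity of the conditions}\label{sec:converse}

\begin{theorem}\label{th:converse}
Let the neuron satisfy {\rm(C1)--(C3)} with threshold $n\ge2$, and let the input be Erlang-$k$. For any $\Delta>0$ and $\gamma\ge0$, the ISIs have product form if and only if $n=2$, $k=1$ and $\Delta\le T_2$.
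\end{theorem}

We first describe very short ISIs. The ratio $\vartheta_1/\vartheta_n$ is independent of $\vartheta_n$ and has a beta distribution with mean $1/n$. Put $\varphi(\xi)=\Pr\{\vartheta_1/\vartheta_n>1-\xi\}$. This function increases strictly on $[0;1]$, and so
\begin{equation}\label{beta}
\int_0^1d\xi\,\varphi(\xi)=\frac1n,\qquad \beta:=\int_0^1d\xi\,\xi\Bigl(\varphi(\xi)-\frac1n\Bigr)>0 .
\end{equation}
If $\vartheta_n<T_n$, impulse $n$ triggers the neuron exactly when no inhibitory impulse arrives between $\vartheta_1$ and $\vartheta_n$. External inhibition and the terms $l>n$ change (\ref{ptx}) by $O(t)\,(p^{in})^{*n}(t)$. Hence, as $t\to0$, uniformly in $\bx\ne\varnothing$,
\begin{equation}\label{short}
p^0(t)=\frac{\lambda^{nk}t^{nk-1}}{(nk-1)!}\bigl(1+O(t)\bigr),\qquad
\frac{p(t|\bx)}{p^0(t)}=\varphi\Bigl(\frac{t-x_i}t\Bigr)+O(t).
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:converse}]
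Sufficiency is Theorem \ref{th:main}. Assume (\ref{pf}), where $w$ and $G$ are now unknown, and put $F=G-w*G$.

\emph{Step 1. Equation {\rm(\ref{key})} holds.} The line is in the state $\bs\ne\varnothing$ when the last $j$ ISIs equal the differences $s_{l+1}-s_l$ and the ISI before them exceeds $s_1$. By (\ref{pf}), the stationary density at such states is (\ref{f}). Also $F(0)=G(0)>0$.

The first $n$ input impulses may arrive close together at any time, with no inhibition. So $p^0$ is bounded below by a positive continuous function on $]0;\infty[$. The state $\varnothing$ has positive probability, and it leads to the state $(s_1)$ with density $p^0(\Delta-s_1)$. Hence $F(s_1)w(\Delta-s_1)>0$, and both $w$ and $F$ are positive on $]0;\Delta[$.

States with $j'=2$ are reached only from states other than $\varnothing$. The calculation of Sect. \ref{sec:general} applies to them, and the factor $w(s'_2-s'_1)$ can be cancelled. Thus (\ref{key}) holds for almost every $t$ and, by continuity, for all $u\in[0;\Delta-t]$. The limits $t\to0$ below are taken along these $t$.

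Equations (\ref{R}) and (\ref{key}) are unchanged if $F$ is multiplied by a constant, or if $w(t)$ and $F(t)$ are both multiplied by $e^{ct}$. We use the first freedom to make $F(0)=1$. Put $q_t(y)=R(t,y)/p^0(t)$. The terms $i\ge2$ of (\ref{R}) contribute $O(t)$ to $q_t$. By (\ref{short}), $q_t(\xi t)\to\varphi(\xi)$ uniformly in $\xi$.

\emph{Step 2. A first order relation.} With $c_t=\bigl(w(t)/p^0(t)-1\bigr)/t$, Eq. (\ref{key}) reads
\begin{equation}\label{key2}
c_tF(u)=\frac{F(t+u)-F(u)}t+\frac1t\int_0^tdy\,q_t(y)\,w(y+u).
\end{equation}
Integrate over $u\in[0;x]$, where $x<\Delta$. As $t\to0$, the right side tends to $F(x)-1+\frac1n\int_0^xw$. Hence $c_t$ has a finite limit $c$, and
\begin{equation}\label{first}
F'=cF-\frac wn,\qquad \frac{w(t)}{p^0(t)}\to1 .
\end{equation}

\emph{Step 3. A second order relation.} Multiply $w$ and $F$ by $e^{-ct}$, so that now $F'=-w/n$. Then (\ref{key2}) becomes
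\begin{equation*}
t\,c_tF(u)=\int_0^tdy\,\Bigl(q_t(y)-\frac1n\Bigr)w(y+u).
\end{equation*}
Let $m_l=\int_0^tdy\,y^l\bigl(q_t(y)-1/n\bigr)$ for $l=0,1$. By (\ref{beta}), $m_1=t^2(\beta+o(1))$. For a smooth function $\chi$ with compact support in $]0;\Delta[$, Taylor's formula gives
\begin{equation*}
t\,c_t\langle F,\chi\rangle=m_0\langle w,\chi\rangle+m_1\langle w',\chi\rangle+O(t^3),
\end{equation*}
where $w'$ is the derivative in the sense of distributions. Divide by $\max(|tc_t|,|m_0|,m_1)$, which is at least $\beta t^2/2$ for small $t$, and pass to a convergent subsequence of the three coefficients. We obtain $a_0F=a_1w+a_2w'$ with constants that are not all zero.

Since $w=-nF'$, both $F$ and $w$ solve the same nontrivial linear differential equation with constant coefficients, of order at most 2. A nonzero solution of such an equation has no multiple zeros. By (\ref{short}) and (\ref{first}), $w$ has a zero of order $nk-1\ge1$ at $t=0$. Therefore $n=2$, $k=1$, and the order of the equation is exactly 2.

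\emph{Step 4. The delay.} Multiply $w$ and $F$ by another exponential to remove the first derivative from their equation. Then, for some real $b$ and $\tilde\mu$,
\begin{equation*}
w''=bw,\qquad F''=bF,\qquad F'=\tilde\mu F-\frac w2,\qquad w(0)=0,\quad w'(0)=\lambda^2,\quad F(0)=1 .
\end{equation*}
Hence $F'(0)=\tilde\mu$ and $b=F''(0)=\tilde\mu^2-\lambda^2/2$. So $w$ and $F$ are the functions (\ref{wFZ}) with $\tilde\mu$ in place of $\mu$. By (\ref{key}) at $u=0$ and (\ref{r}), the pair $(p^0,r)$ solves
\begin{equation*}
Fp^0=w-r*(wp^0),\qquad r=FP^0+r*(wP^0).
\end{equation*}
By Lemma \ref{lem}, the pair $(p_{\tilde\mu},F)$ solves the same system. On $[0;x]$ with $x<\Delta$, all these functions are bounded, and $F$ is bounded away from zero. Subtraction shows that $d=|p^0-p_{\tilde\mu}|+|r-F|$ satisfies $d(t)\le\mathrm{const}\int_0^td$ almost everywhere. By Gronwall's lemma, $p^0=p_{\tilde\mu}$ almost everywhere on $]0;\Delta[$. Near zero $p^0=p_\mu$, so $\tilde\mu=\mu$.

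Thus, without feedback, our neuron and the perfect integrator have the same probability of firing before $\Delta$. Give them the same input. By (C2) and (C3), our neuron never fires first. Suppose that $T_2<\Delta$. With positive probability, $]0;\Delta[$ contains no inhibitory impulse and exactly two excitatory ones, more than $T_2$ apart. Then only the perfect integrator fires before $\Delta$. This contradiction shows that $\Delta\le T_2$.
\end{proof}

\subsection{Rings of neurons and matrix products}\label{sec:ring}

Consider $N\ge1$ perfect integrators with threshold 2. Each has its own independent Poisson streams with the intensities $\lambda$ and $\gamma$. Line $i$ has delay $\Delta_i>0$ and carries all spikes of neuron $i+1$ to neuron $i$ as inhibitory impulses. The indices are taken modulo $N$, so $N=1$ is the autapse. At a fixed time, let $\sigma_i\in\{0,1\}$ be the number of impulses stored in neuron $i$, and let $\bs^i$ list the times-to-live of all impulses in line $i$. Put $L=\Delta_1+\dots+\Delta_N$.

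With the constants (\ref{par}), define
\begin{equation*}
K=\begin{pmatrix}0&1\\ \kappa^2&0\end{pmatrix},\quad
A=\begin{pmatrix}0&0\\ \lambda^2&0\end{pmatrix},\quad
D=\begin{pmatrix}\mu&1\\ \omega^2&\mu\end{pmatrix},\quad
B_1=\begin{pmatrix}0&0\\ \lambda\mu&\lambda\end{pmatrix},\quad B_0=D-B_1 .
\end{equation*}
For points $\bs=(s_1<\dots<s_j)$ in $]0;\delta[$ put
\begin{equation}\label{M}
M_\delta(\bs)=e^{Ks_1}A\,e^{K(s_2-s_1)}A\cdots A\,e^{K(\delta-s_j)},\qquad M_\delta(\varnothing)=e^{K\delta}.
\end{equation}

\begin{theorem}\label{th:ring}
For all $N$ and all delays, this ring has a unique stationary distribution. Its density is
\begin{equation}\label{ring}
\frac{\Tr\bigl(B_{\sigma_1}M_{\Delta_1}(\bs^1)\cdots B_{\sigma_N}M_{\Delta_N}(\bs^N)\bigr)}{(\mu+\omega)^Ne^{\omega L}+(\mu-\omega)^Ne^{-\omega L}},
\end{equation}
and every neuron fires at the rate
\begin{equation}\label{rate}
\lambda^{out}=\frac{\lambda^2}{2\omega}\cdot\frac{1-\eta}{1+\eta},\qquad
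\eta=\Bigl(\frac{\mu-\omega}{\mu+\omega}\Bigr)^Ne^{-2\omega L}.
\end{equation}
\end{theorem}

\begin{proof}
All five matrices have nonnegative entries, because $\mu\ge\lambda$. They satisfy
\begin{equation}\label{alg}
\begin{aligned}
&AB_0=\lambda B_1,&\qquad&KB_0=B_0K-\lambda B_0+\gamma B_1+(B_0+B_1)A,\\
&AB_1=0,&&KB_1=B_1K+\lambda B_0-(\lambda+\gamma)B_1 .
\end{aligned}
\end{equation}
The relations on the left are immediate. The last relation reads $KB_1-B_1K=\lambda D-2\mu B_1$, and it follows from $\kappa^2+\omega^2=2\mu^2$. The sum of the two relations on the right says that $D$ commutes with $K+A$. This holds because $D=\mu+K+A$.

Let a single neuron start in the state $\sigma$ and receive impulses from its line at the moments $\bx$ in $]0;\delta[$. Let $\Pi_\delta(\sigma',\by|\sigma,\bx)$ be the probability density that it fires exactly at the moments $\by$ and ends in the state $\sigma'$. We claim that
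\begin{equation}\label{exch}
\sum_\sigma\int d\bx\;\Pi_\delta(\sigma',\by|\sigma,\bx)\,B_\sigma M_\delta(\bx)=M_\delta(\by)\,B_{\sigma'} .
\end{equation}
Denote the left side by $C_{\sigma'}$ and let $\delta$ grow from zero, where $C_{\sigma'}=B_{\sigma'}$. Between the points of $\by$,
\begin{equation*}
\dot C_0=C_0K-\lambda C_0+\gamma C_1+(C_0+C_1)A,\qquad
\dot C_1=C_1K+\lambda C_0-(\lambda+\gamma)C_1 .
\end{equation*}
Here the terms with $\lambda$ and $\gamma$ are the master equation of the neuron without firing. The term with $A$ comes from a point of $\bx$ at $\delta$, which resets the neuron. At a point of $\by$ the pair $(C_0,C_1)$ is replaced by $(\lambda C_1,0)$. By (\ref{alg}), the right side of (\ref{exch}) obeys the same linear equations, with the same jumps and initial values. This proves the claim.

Now run the ring from (\ref{ring}) for a time $\delta\le\min_i\Delta_i$. Write $M_{\Delta_i}(\bs^i)=M_\delta(\bx^i)M_{\Delta_i-\delta}(\bz^i)$, where $\bx^i$ are the impulses that arrive during this time. No new spike arrives so soon, so the neurons evolve independently given the initial state. Apply (\ref{exch}) to each of them. By cyclicity of the trace, the numerator of (\ref{ring}) turns into
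\begin{equation*}
\Tr\prod_{i=1}^N M_\delta(\by^i)B_{\sigma'_i}M_{\Delta_i-\delta}(\bz^i)
=\Tr\prod_{i=1}^N B_{\sigma'_i}M_{\Delta_i-\delta}(\bz^i)M_\delta(\by^{i+1}).
\end{equation*}
A spike fired by neuron $i+1$ at time $y$ now has time-to-live $\Delta_i-\delta+y$. So $M_{\Delta_i-\delta}(\bz^i)M_\delta(\by^{i+1})$ is the matrix (\ref{M}) of the new content of line $i$, and (\ref{ring}) is stationary. Uniqueness is proved in Appendix \ref{app:conv}.

We have $\int d\bs\,M_\delta(\bs)=e^{(K+A)\delta}$, and $K+A$ has the eigenvalues $\pm\omega$. The total mass of the numerator is therefore $\Tr\bigl(D^Ne^{(K+A)L}\bigr)$, which is the denominator. The rate is $\lambda\Pr\{\sigma_1=1\}$. Formula (\ref{rate}) follows from $\lambda B_1=AD$ and from $\Tr\bigl(A\,g(K+A)\bigr)=\lambda^2\bigl(g(\omega)-g(-\omega)\bigr)/(2\omega)$ with $g(z)=(\mu+z)^Ne^{zL}$.
\end{proof}

Since $\omega>\mu$, odd rings fire faster than $\lambda^2/(2\omega)$ and even rings fire slower. For $N=1$, Eq. (\ref{rate}) agrees with (\ref{pt}), where $W^0=2\mu/\lambda^2$. For $N=2$, $\gamma=0$ and $L\to0$ it gives $2\lambda/5$, as does the four-state Markov chain of two neurons without delay.

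The density of Theorem \ref{th:main} is itself a matrix product, namely $f(\bs)=\Tr\bigl(B_1M_\Delta(\bs)\bigr)/\lambda$. One might hope that larger matrices would cover higher thresholds, or the Erlang-2 input of \cite{SV2021}. They do not.

\begin{theorem}\label{th:nogo}
Let a single neuron satisfy {\rm(C1)--(C3)} with threshold $n\ge2$, let the input be Erlang-$k$, and let $nk\ge3$. For any $\Delta>0$ and $\gamma\ge0$, there are no finite square matrices $K,A,C$ such that the stationary density of the line at firings equals $\Tr\bigl(CM_\Delta(\bs)\bigr)$, with $M_\Delta$ defined by {\rm(\ref{M})}.
\end{theorem}

The matrices here may be complex and may depend on all parameters, including $\Delta$. The proof is given in Appendix \ref{app:nogo}.

\section{Discussion}

For threshold 2, Poisson input and $\Delta\le T_2$, the unrestricted line leads to simpler formulas than the one-impulse line. The reason is the relation (\ref{exch}): an inhibitory stream with a special dependence between its intervals passes through the neuron and keeps its form. This resembles Burke's theorem on the output of a queue \cite{Burke1956}, except that the stream reproduced here is not Poisson. In the limit (\ref{limit}) it is a renewal stream whose intervals are sums of two exponential times. This is a special property, since a neuron inhibited by a renewal stream generally produces dependent intervals, see \cite{Lawrance1971} for a related model.

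In that limit the autapse removes about $18\%$ of the spikes and makes the ISIs more variable. These conclusions concern momentary inhibition. As noted in \cite{SV2021}, real autapses may act for much longer at high firing rates, and our model does not describe this.

Two questions remain open. For threshold 2, Poisson input and $\Delta>T_2$, we have excluded the product form but not a matrix product of larger size. Also, we have no closed formula for the correlations at all lags beyond $\Delta$, and hence none for the power spectrum.

\appendix

\section{The convergence to the stationary regime}\label{app:conv}

\emph{A single neuron.} With probability $a=\int_\Delta^\infty p^{in}>0$, no excitatory impulse arrives during the first $\Delta$ time units of an ISI. The next state is then $\varnothing$, whatever the present state. This is Doeblin's condition. Hence the chain has a unique stationary distribution, which gives mass at least $a$ to $\varnothing$. After $m$ firings, the total variation distance to it is at most $(1-a)^m$.

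\emph{The ring.} Equip each neuron with three independent Poisson clocks. The first, of rate $\lambda$, sets $\sigma=1$. The second, of rate $\lambda$, makes the neuron fire if $\sigma=1$. The third, of rate $\gamma$, sets $\sigma=0$. This gives the dynamics of Sect. \ref{sec:ring}. Run two copies of the ring with the same clocks.

Put $\bar\Delta=\max_i\Delta_i$, and let $\varepsilon>0$ solve $\lambda e^{\varepsilon\bar\Delta}+\varepsilon=2\lambda$. Give weight $1$ to each neuron whose states differ in the two copies. Give weight $e^{\varepsilon s}\le2$ to each impulse with time-to-live $s$ that is present in one copy only. Let $V$ be the total weight.

The weight of an impulse decays at rate $\varepsilon$ and equals $1$ on arrival. The arrival makes at most one neuron differ, so it does not increase $V$. An impulse common to both copies cannot increase $V$ either. A differing neuron loses its weight at rate at least $2\lambda$. At rate $\lambda$ it emits an impulse of weight at most $e^{\varepsilon\bar\Delta}$. Hence $\mathrm{E}V(t)\le e^{-\varepsilon t}\,\mathrm{E}V(0)$. Also, $V\ge1$ unless the copies coincide.

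Start one copy from (\ref{ring}), where the mean number of impulses in the lines is $\lambda^{out}L$, and the other from any state with $J$ impulses. The total variation distance at time $t$ is then at most $(N+2J+2\lambda^{out}L)\,e^{-\varepsilon t}$. This proves convergence and uniqueness.

\section{The absence of finite matrix products for $nk\ge3$}\label{app:nogo}

Put $\nu=nk\ge3$, and suppose that matrices as in Theorem \ref{th:nogo} exist. The idea is that short output ISIs determine every matrix describing the inhibitory input. The output would then need more dimensions than the input, whereas in the stationary regime they are the same stream.

For a matrix $P$ write $P(a)=e^{Ka}Pe^{-Ka}$. Let $\mathcal N$ be the algebra generated by the unit matrix and all $A(a)$, $a\in\mathbb R$. Put $\Lambda(P)=\Tr(CPe^{K\Delta})$, so that the stationary density is $\Lambda\bigl(A(s_1)\cdots A(s_j)\bigr)$. By analyticity, $\mathcal N$ is spanned by the ordered products $A(u_1)\cdots A(u_j)$, $j\ge0$, with $u_1<\dots<u_j$ in any given open interval. Let
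\begin{equation*}
\mathcal J=\bigl\{P\in\mathcal N:\ \Lambda\bigl(UP(a)V\bigr)=0\ \text{ for all }U,V\in\mathcal N,\ a\in\mathbb R\bigr\}.
\end{equation*}
By analyticity, it suffices to test $a$ in an interval. The set $\mathcal J$ is a two-sided ideal, invariant under the shifts $P\mapsto P(a)$. Since $\Lambda\ne0$, the finite-dimensional algebra $\bar{\mathcal N}=\mathcal N/\mathcal J$ is nonzero.

\emph{Step 1. Stationarity.} Put $\Gamma_t=\int d\bx\,p(t|\bx)\,A(x_1)\cdots A(x_i)$, where $\bx$ lies in $]0;t[$. The description of one step of the chain in Sect. \ref{sec:general} gives
\begin{equation}\label{B1}
\Lambda\bigl(\Gamma_tP(t)\bigr)=\Lambda\bigl(P\,A(\Delta-t)\bigr)
\end{equation}
for ordered products $P$ with arguments in $]0;\Delta-t[$, and hence for all $P\in\mathcal N$. This holds for almost every $t<\Delta$. By continuity it holds for every $t<\min(T_n,\Delta)$. Indeed, up to time $T_n$ the neuron is a perfect integrator, which together with the Erlang phases of its input forms a finite Markov chain. So there $p(t|\bx)$ is an entire function of its arguments.

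We consider only partitions $\by=(y_0<\dots<y_m)$ whose steps $t_l=y_l-y_{l-1}$ satisfy (\ref{B1}). Put
\begin{equation*}
\Gamma[\by]=\Gamma_{t_1}(y_0)\cdots\Gamma_{t_m}(y_{m-1}),\qquad A[\by]=A(y_0)\cdots A(y_{m-1}).
\end{equation*}
If $y_0=0$, applying (\ref{B1}) $m$ times gives
\begin{equation}\label{B2}
\Lambda\bigl(\Gamma[\by]\,P(y_m)\bigr)=\Lambda\bigl(P\,A[\by+\Delta-y_m]\bigr),\qquad P\in\mathcal N .
\end{equation}

\emph{Step 2. Two close impulses.} Take $U\in\mathcal N$ and $V=A(u_1)\cdots A(u_j)$ with $0<a<u_1<\dots<u_j<\Delta$. Apply (\ref{B2}) to the partition $(0,u_1-a,\dots,u_j-a,\Delta-a)$, and then to the partition that has the same steps preceded by a small step $t$. By (\ref{short}), $\Gamma_t/p^0(t)\to1$. So for almost all $a,u_1,\dots,u_j$,
\begin{equation*}
\Lambda\bigl(UA(a-t)A(a)V\bigr)=p^0(t)\Bigl(\Lambda\bigl(UA(a)V\bigr)+o(1)\Bigr),\qquad t\to0 .
\end{equation*}
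This determines, modulo $\mathcal J$, the Taylor coefficients of $A(-t)A$ up to order $\nu-1$. Hence in $\bar{\mathcal N}$
\begin{equation}\label{B3}
A(u)A(v)=(v-u)^{\nu-1}H(u,v),\qquad H(u,u)=\frac{\lambda^\nu}{(\nu-1)!}\,A(u),
\end{equation}
with $H$ analytic. In particular $A^2=0$ in $\bar{\mathcal N}$.

\emph{Step 3. The matrices $\Gamma[\by]$ span $\bar{\mathcal N}$.} In this step we work in $\bar{\mathcal N}$. Let $\mathcal S(a,b)$ be the span of $\Gamma[\by]$ over the partitions of $[a;b]$. It is closed, being finite-dimensional, and $\mathcal S(a,b)\,\mathcal S(b,b')\subset\mathcal S(a,b')$. Define $E(a,b)$ by $\partial_bE=E\,A(b)/n$ and $E(a,a)=1$.

By (\ref{B3}), the terms with two or more factors $A$ contribute $O(t^3)$ to both $\Gamma_t/p^0(t)$ and $E(0,t)$. For a single point $x_1=(1-\xi)t$, the ratio $p(t|x_1)/p^0(t)$ is analytic in $(t,\xi)$ and equals $\varphi(\xi)$ at $t=0$. Together with (\ref{beta}), this gives
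\begin{equation*}
\frac{\Gamma_t(u)}{p^0(t)}=E(u,u+t)+t^2\,\Omega(u)+O(t^3),\qquad \Omega(u)=cA(u)-\beta A'(u),
\end{equation*}
for some constant $c$. For a partition of $[a;b]$ into equal steps $\delta$, the matrix $\Gamma[\by]$ is therefore a nonzero multiple of
\begin{equation*}
E(a,b)+\delta\int_a^bdu\,E(a,u)\,\Omega(u)\,E(u,b)+O(\delta^2).
\end{equation*}
Letting $\delta\to0$, we see that $\mathcal S(a,b)$ contains $E(a,b)$, and then that it contains the integral. Use the integral on a short subinterval and $E$ elsewhere, and shrink the subinterval. This gives $E(a,u)\Omega(u)E(u,b)\in\mathcal S(a,b)$. By multiplication,
\begin{equation*}
E(a,u)\,\Omega(u)E(u,v)\Omega(v)\,E(v,b)\in\mathcal S(a,b),\qquad a<u<v<b .
\end{equation*}
Differentiating (\ref{B3}) in $u$ and $v$, we find that as $v\to u$
\begin{equation*}
\Omega(u)E(u,v)\Omega(v)=-\beta^2\lambda^\nu\,\frac{(v-u)^{\nu-3}}{(\nu-3)!}\,A(u)+O\bigl((v-u)^{\nu-2}\bigr).
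\end{equation*}
The leading term comes from $A'(u)A'(v)$, and this is where $\nu\ge3$ is needed. Hence $E(a,u)A(u)E(u,b)\in\mathcal S(a,b)$.

By multiplication, $\mathcal S(a,b)$ contains every ordered product $E(a,u_1)A(u_1)E(u_1,u_2)\cdots A(u_j)E(u_j,b)$. Integrate these products over $u_1<\dots<u_j$ and sum them with the weights $(-1/n)^j$. The result is the perturbation series for the ordered exponential of $A/n-A/n=0$. So $1\in\mathcal S(a,b)$ for all $a<b$. Using $1$ outside a shrinking neighbourhood of $u$, we get $A(u)\in\mathcal S(a,b)$ for $a<u<b$, and then all ordered products of such matrices. Thus $\mathcal S(a,b)=\bar{\mathcal N}$.

\emph{Step 4. Comparison of dimensions.} Let $\by$ run over finitely many partitions of $[0;\Delta]$, and suppose that $\sum c_{\by}A[\by]\in\mathcal J$. Put $X=\sum c_{\by}\Gamma[\by]$. For $a>0$, a partition $\by'$ of $[0;a]$ and $P\in\mathcal N$, apply (\ref{B2}) to $\by'$ followed by $\by+a$:
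\begin{equation*}
\Lambda\bigl(\Gamma[\by']\,X(a)\,P(a+\Delta)\bigr)=\Lambda\Bigl(P\,A[\by'-a]\sum c_{\by}A[\by]\Bigr)=0 .
\end{equation*}
By Step 3, the matrices $\Gamma[\by']$ span $\mathcal N$ modulo $\mathcal J$, so $X\in\mathcal J$. Thus every linear relation among the $A[\by]$ in $\bar{\mathcal N}$ also holds among the $\Gamma[\by]$. The former lie in $A\bar{\mathcal N}$, and the latter span $\bar{\mathcal N}$. Therefore $\dim A\bar{\mathcal N}\ge\dim\bar{\mathcal N}$, that is, $A\bar{\mathcal N}=\bar{\mathcal N}$. But then $\bar{\mathcal N}=A^2\bar{\mathcal N}=0$. This contradiction proves Theorem \ref{th:nogo}. \qed

\end{document}
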